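\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{ex}{Example}
\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\diag}{\mathrm{diag}}

\title{\LARGE \bf Eigenvalue Multiplicity Polynomially Bounds the Number of
Control Nodes in Self-Damped Directed Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear network with known weights can be controlled with as many inputs as
the largest geometric multiplicity of its eigenvalues. In this paper, we prove
a counterpart for directed networks whose weights vary independently and are
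known only by their signs. Let $M$ be the largest geometric multiplicity of a
real eigenvalue over all admissible weights. If every node has a self-loop,
then one set of control nodes, of size polynomial in $M$ alone, controls all
real eigenvalues for all weights. If the self-loops are negative or
unspecified, this set makes the network strongly structurally controllable.
The latter conclusion also holds for every zero-nonzero pattern and, with
$O(M^3)$ control nodes, for every sign pattern that admits only real
eigenvalues. We also show that an $n\times n$ zero-nonzero pattern of real
minimum rank $n-k$ contains a triangle of order at least $n-\mathrm{poly}(k)$.
\end{abstract}

\section{Introduction}

A basic design question for a networked system is how many of its nodes must
be actuated. When the weights are known and the input matrix can be chosen
freely, the least number of inputs is the largest geometric multiplicity of an
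eigenvalue~\cite{sontag,yuan}. In applications, however, one often knows only
which interactions are present and whether they are cooperative or
antagonistic. The control nodes must then be selected before the weights are
revealed.

Strong structural controllability asks that a single choice work for every
system with a given zero-nonzero pattern~\cite{mayeda}. It has been
characterized through zero forcing sets~\cite{monshizadeh,trefois,jia}. The
version for sign patterns originates in~\cite{johnson}. It was developed
in~\cite{tsatsomeros}, with emphasis on systems whose diagonal entries are
nonzero and of one sign, and in~\cite{hartung} for patterns with only real
eigenvalues. Mousavi, Haeri, and Mesbahi~\cite{mousavi} extended the signed
zero forcing game of~\cite{goldberg} to directed networks. They showed that
positive and negative signed zero forcing sets control the eigenvalues of the
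corresponding sign, and that their sizes bound the multiplicities of these
eigenvalues from above.

Bounds of this type go back to~\cite{aim}, and they all say that a large
eigenspace requires many control nodes. For zero-nonzero patterns of trees
they are exact~\cite{aim,barioli}. The present paper concerns the converse: if
a network needs many control nodes, must \emph{one} admissible matrix have a
large eigenspace? This is not evident, since different control sets may be
defeated by different matrices. The analogous statement for ranks is false. A
sign pattern may have arbitrarily large minimum rank although only boundedly
many of its rows can be independent for all weights~\cite{amy}. We are not
aware of an earlier converse for general directed networks, even for acyclic
networks without signs.

Our main contribution is such a converse, with polynomial bounds that do not
depend on the number of nodes. The weights vary independently throughout, so
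classes of symmetric matrices are not covered. Let $M$ be the largest
geometric multiplicity of a real eigenvalue in the class.
\begin{enumerate}
\item Suppose that every edge of prescribed sign has a self-loop at one of its
ends. Then $\mathrm{poly}(M)$ nodes control all real eigenvalues
(Theorem~\ref{th:main}).
\item These nodes control \emph{all} eigenvalues in self-damped signed
networks, where the weights may even vary with time, and in all zero-nonzero
patterns (Theorem~\ref{th:all}).
\item For an arbitrary pattern, $O(h^2M^3)$ nodes control all real
eigenvalues, where $h$ is the size of balanced separators in the graph. For
the directed patterns with only real eigenvalues studied
in~\cite{hartung,mousavi}, this gives strong structural controllability with
$O(M^3)$ nodes (Theorem~\ref{th:sep} and Corollary~\ref{cor:real}).
\end{enumerate}
Thus, if each member of a self-damped sign class can be controlled by $m$
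inputs designed for it, then $\mathrm{poly}(m)$ fixed nodes control all of
them. The signed zero forcing numbers of~\cite{mousavi} satisfy no such bound
(Example~\ref{ex:fano}).

The main new step shows that, at a real eigenvalue, $m$ inputs with arbitrary
fixed real gains can be replaced by $m(m+1)$ control nodes. This lets us fix
part of a matrix numerically and enlarge its kernel one dimension at a time.
The division into small separators and large walls follows proofs of
Erd\H{o}s--P\'osa theorems~\cite{rs,amiri}, and it uses the directed grid
theorem~\cite{kk} with its recent polynomial bounds~\cite{campos,luo}. The use
of transversality to preserve a multiplicity when edges are added is due to
Colin de Verdi\`ere, who also related multiplicities to the treewidth of
undirected graphs~\cite{cdv}. A directed version of this transversality is
studied in~\cite{arav}.

\section{Preliminaries}

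The $j$th unit vector is $e_j$, and $\nu_X$ is the restriction of a vector
$\nu$ to an index set $X$. The \emph{labels} $+$, $-$, $0$, $\times$, and $?$
stand for the sets $(0,\infty)$, $(-\infty,0)$, $\{0\}$, $\R\setminus\{0\}$,
and $\R$, respectively. Every label is invariant under positive scaling, and
every label other than $0$ is open.

A \emph{pattern} $P$ is a square array of labels indexed by
$V=\{1,\ldots,n\}$. Its \emph{qualitative class} $\Q(P)$ consists of the real
matrices with $A_{ij}\in P_{ij}$ for all $i,j$; such entries are called
admissible. A \emph{zero-nonzero pattern} uses only $0$, $\times$, and $?$.
The principal subpattern on $U\subseteq V$ is $P[U]$.

The directed graph $G$ of $P$ has an edge $(i,j)$ from $i$ to $j\neq i$
whenever $P_{ji}$ is not the label $0$. Node $i$ has a \emph{self-loop} if
$P_{ii}$ is not the label $0$. An edge is \emph{rigid} if its label is $+$ or
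$-$ and neither of its ends has a self-loop. The network is
\emph{self-damped} if every diagonal label is $-$ or $?$. Paths and cycles are
directed, and disjoint means node-disjoint.

As with the looped graphs of~\cite{mousavi}, a real eigenvalue $\lambda$ can
be absorbed into the diagonal. Let $P^0=P$. For $\lambda>0$, obtain
$P^\lambda$ by replacing the diagonal labels $0$ and $-$ by $-$, and all other
diagonal labels by $?$. For $\lambda<0$, replace $0$ and $+$ by $+$, and all
others by $?$.

If $A\in\Q(P)$, then $A-\lambda I\in\Q(P^\lambda)$. Conversely, for
$C\in\Q(P^\lambda)$ there is a positive diagonal matrix $D$ with
$CD+\lambda I\in\Q(P)$. Indeed, for $\lambda\ne0$, take
$D_{ii}=-\lambda/C_{ii}$ if $P_{ii}=0$, take $D_{ii}$ large if $P_{ii}$ is the
sign of $-\lambda$, and take $D_{ii}$ small otherwise. Hence the left
$\lambda$-eigenspaces in $\Q(P)$ are exactly the left kernels in
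$\Q(P^\lambda)$.

\subsection{Problem Formulation}

Consider the network
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad A\in\Q(P),
\end{equation}
where the columns of $B$ are the vectors $e_j$ with $j$ in a set $Z$ of
\emph{control nodes}. We say that $Z$ \emph{controls} $\lambda\in\Cx$ if no
$A\in\Q(P)$ has a left eigenvector $\nu$ for $\lambda$ with $\nu_Z=0$. By the
Popov--Belevitch--Hautus test~\cite{sontag}, the network is strongly
structurally controllable if and only if $Z$ controls every $\lambda\in\Cx$.

Let $\tau_\lambda$, $\tau_\R$, and $\tau_\Cx$ be the least sizes of a set that
controls $\lambda$, all real numbers, and all complex numbers, respectively.
Let $M_\lambda$ be the largest nullity of $A-\lambda I$ over $\Q(P)$, and put
$M=\max_{\lambda\in\R}M_\lambda$. For real $\lambda$, the preceding discussion
gives
\begin{equation}\label{eq:shift}
\begin{gathered}
\tau_\lambda(P)=\tau_0(P^\lambda),\qquad M_\lambda(P)=M_0(P^\lambda),\\
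\tau_\R\le\tau_{-1}+\tau_0+\tau_1 .
\end{gathered}
\end{equation}
An eigenspace of dimension greater than $|Z|$ contains a nonzero vector that
vanishes on $Z$. Therefore $M_\lambda\le\tau_\lambda$ and
$M\le\tau_\R\le\tau_\Cx$. Our aim is to bound $\tau_\R$ and $\tau_\Cx$ from
above in terms of $M$.

\section{Separators and Walls}

In this section, we recall two dual notions from directed graph theory. We
then extract from a wall the structure that will carry a large eigenspace.

\subsection{Balanced Separators}

\begin{deff}
A \emph{balanced separator} for $Y\subseteq V$ is a set $W$ such that every
strong component of $G-W$ contains at most $|Y|/2$ nodes of $Y$. Let $h=h(G)$
be the least positive integer such that every $Y$ has a balanced separator of
size at most $h$.
\end{deff}

Passing to an induced subgraph does not increase $h$. A partition
$(X_1,\ldots,X_r)$ of a node set is \emph{ordered} if no edge goes from $X_j$
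to $X_i$ with $i<j$. Empty blocks are allowed. The strong components of a
graph, listed in topological order, form an ordered partition.

\subsection{Cylindrical Walls}

A \emph{wall of order $q$} consists of disjoint cycles $C_1,\ldots,C_q$ and
disjoint paths $R_1,\ldots,R_{2q}$, where each $R_j\cap C_i$ is a nonempty
path. Every cycle meets $R_1,\ldots,R_{2q}$ in this cyclic order. The path
$R_j$ meets $C_1,\ldots,C_q$ in increasing order when $j$ is odd, and in
decreasing order when $j$ is even.

\begin{pro}[Directed grid theorem]\label{pr:grid}
There is a function $f(q)=O(q^{92}\log^{15}(2q))$ such that every directed
graph with $h(G)\ge f(q)$ contains a wall of order $q$ as a subgraph.
\end{pro}

The bound is that of \cite[Thm.~1]{luo}, where it is stated for directed
treewidth and butterfly minors. The translation loses only constant factors.
If $Y$ has no balanced separator of size less than $h$, then the strongly
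connected subgraphs containing more than half of $Y$ form a bramble of order
at least $h$. Bramble number and directed treewidth are linearly related
\cite[Lemma~3.6]{kk}, and a cylindrical grid minor yields a wall of half its
order \cite[Remark~3.4]{kk}.

\begin{deff}\label{df:linked}
Let $F$ be a set of edges and $k\ge2$. Disjoint cycles $D_1,\ldots,D_k$, with
\emph{roots} $r_a\in D_a$, are \emph{$F$-linked} if the following holds. For
every sequence of $\ell\le6k^3$ pairs $(a_p,b_p)\in\{1,\ldots,k\}^2$ with
$|a_p-b_p|=1$, there are disjoint paths $L_1,\ldots,L_\ell$ such that:
\begin{enumerate}
\item $L_p$ runs from $D_{a_p}$ to $D_{b_p}$, contains no root, and has no
internal node on $D_1\cup\cdots\cup D_k$;
\item $L_p$ contains an edge of $F$ between two of its internal nodes;
\item along each $D_a$, starting at $r_a$, the ends of the paths occur in
increasing order of $p$.
\end{enumerate}
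\end{deff}

\begin{lem}\label{lm:wall}
Let $k\geq 2$, and suppose that every edge of a wall of order $72k^6+1$
belongs to $F_1\cup F_2$. Then the wall contains $k$ cycles that are
$F_1$-linked or $F_2$-linked.
\end{lem}

\textit{Proof.}
Put $N=6k^3$, so that the order is $q=2N^2+1$. For $1\le j\le N^2$, let
\emph{sector} $j$ consist of $R_{4j-3},\ldots,R_{4j}$ and the segment of each
cycle from $R_{4j-3}$ to $R_{4j}$. The sectors are disjoint and avoid
$R_{2q}$, on which all roots will be chosen. Fix an edge $\eta_{ij}$ of $C_i$
between $R_{4j-2}$ and $R_{4j-1}$.

Let $a<i<b$. Follow $R_{4j-3}$ from its last node on $C_a$ to $C_i$, then
$C_i$ to $R_{4j-1}$, and then $R_{4j-1}$ to its first node on $C_b$. This is a
path from $C_a$ to $C_b$ in sector $j$. Using $R_{4j-2}$ and $R_{4j}$ gives a
path from $C_b$ to $C_a$ in the same way. Both paths contain $\eta_{ij}$
between two internal nodes, and their internal nodes avoid $C_c$ for $c\le a$
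and for $c\ge b$.

Suppose that there are $2k-1$ consecutive cycles and $N$ consecutive sectors
for which all $\eta_{ij}$ lie in $F_1$. Take every second one of these cycles,
beginning with the first, and route $L_p$ in the $p$th of these sectors. The
chosen cycles are $F_1$-linked.

Otherwise, every such choice of cycles and sectors includes some
$\eta_{ij}\in F_2$. Take $D_a=C_{2k(a-1)+1}$, and divide the sectors into $N$
groups of $N$ consecutive sectors. There are $2k-1$ cycles strictly between
$D_{a_p}$ and $D_{b_p}$, so $L_p$ can be routed through an edge of $F_2$ in
the $p$th group. These cycles are $F_2$-linked.
\carre

\section{Strong Structural Controllability}

We first compare general input matrices with control nodes. We then treat
small separators and large walls in turn, and finally pass to nonreal
eigenvalues.

\subsection{From Input Matrices to Control Nodes}

Let $\Nu(P)$ be the set of real vectors $\nu$ with $\nu^TA=0$ for some
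$A\in\Q(P)$. The next lemma is a form of the composition of sign vectors,
familiar from oriented matroids and sign-solvability~\cite{bs}.

\begin{lem}\label{lm:comp}
Let $x,y\in\Nu(P)$. Every vector with the same entrywise signs as $x$ lies in
$\Nu(P)$. Moreover, $x+\varepsilon y\in\Nu(P)$ whenever $|\varepsilon|$ is
sufficiently small.
\end{lem}

\textit{Proof.}
The first claim follows by positive scaling of the rows. For the second, let
$x^TA=0$ and $y^TA'=0$ with $A,A'\in\Q(P)$. We construct each column $i$
separately. If $P_{ji}=0$ for all $j$ with $x_j\ne0$, use column $i$ of $A'$.
Otherwise, choose $j$ with $x_j\ne0$ and $P_{ji}\ne0$, and use column $i$ of
$A$ with $A_{ji}$ replaced by
\[
A_{ji}-\frac{\varepsilon\,(y^TA)_i}{x_j+\varepsilon y_j}.
\]
This entry is admissible for small $|\varepsilon|$, because $P_{ji}$ is open.
In both cases, the column is orthogonal to $x+\varepsilon y$.
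\carre

\begin{lem}\label{lm:input}
If $\tau_0(P)>m(m+1)$, then for every real matrix $B$ with $n$ rows and at
most $m$ columns there is a nonzero $\nu\in\Nu(P)$ with $\nu^TB=0$.
\end{lem}

\textit{Proof.}
For $Z\subseteq V$, let $S(Z)$ be the union of the supports of the vectors in
$\Nu(P)$ that vanish on $Z$. By Lemma~\ref{lm:comp}, one such vector has
support exactly $S(Z)$. Let $b_v$ be row $v$ of $B$, and let $\mathcal L(Z)$
be the span of $\{b_v:v\in S(Z)\}$. Both $S(Z)$ and $\mathcal L(Z)$ can only
shrink as $Z$ grows.

Choose $Z$ to minimize $|Z|+d(d+1)$, where $d=\dim\mathcal L(Z)$. Comparison
with the empty set gives $|Z|\le m(m+1)<\tau_0(P)$, so $S(Z)\ne\emptyset$. If
$d=0$, a vector of $\Nu(P)$ with support $S(Z)$ proves the claim. Assume
$d\ge1$, and write $\mathcal L=\mathcal L(Z)$. Since
\[
(2d-1)+(d-1)d<d(d+1),
\]
adding at most $2d-1$ nodes to $Z$ does not change $\mathcal L(Z)$.

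We can therefore successively choose nodes $z_1,\ldots,z_{2d}$ with
\[
z_i\in S_i:=S(Z\cup\{z_1,\ldots,z_{i-1}\}),
\]
such that $b_{z_1},\ldots,b_{z_d}$ and $b_{z_{d+1}},\ldots,b_{z_{2d}}$ are two
bases of $\mathcal L$. These nodes are distinct. A generic vector of
$\mathcal L$ has only nonzero coordinates in both bases. Subtracting its two
expansions gives
\[
\sum_{i=1}^{2d}c_ib_{z_i}=0,\qquad c_i\ne0\ \text{ for all } i.
\]

Let $x^i\in\Nu(P)$ have support $S_i$. After negating it if necessary, its
entry at $z_i$ has the sign of $c_i$. Note that $x^j$ vanishes at $z_i$ for
$j>i$. Start with $x^{2d}$, and add sufficiently small positive multiples of
$x^{2d-1},\ldots,x^1$ in turn. By Lemma~\ref{lm:comp}, the result $x$ lies in
$\Nu(P)$. It is supported in $S(Z)$, and $x_{z_i}$ has the sign of $c_i$ for
every $i$.

Since $x^TB\in\mathcal L$, we can write $x^TB=\sum_i\alpha_ib_{z_i}$. Put
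\[
\nu=x+\sum_{i=1}^{2d}(tc_i-\alpha_i)e_{z_i}.
\]
Then $\nu^TB=0$. For large $t$, the vectors $\nu$ and $x$ have the same signs,
so $\nu$ is a nonzero member of $\Nu(P)$.
\carre

Applying the lemma to $P^\lambda$ gives the following result.

\begin{theo}\label{th:input}
Let $P$ be any pattern and $\lambda\in\R$. If one matrix
$B\in\R^{n\times m}$ satisfies $\mathrm{rank}\,[A-\lambda I,\;B]=n$ for all
$A\in\Q(P)$, then $\tau_\lambda\le m(m+1)$.
\end{theo}

\subsection{Networks with Small Separators}

For $U\subseteq V$, write $\tau(U)=\tau_0(P[U])$, with $\tau(\emptyset)=0$. If
$W\subseteq U$, and if $(X,Y)$ is ordered, then
\begin{align}
\tau(U)&\le\tau(U\setminus W)+|W|,\label{eq:del}\\
\tau(X\cup Y)&\le\tau(X)+\tau(Y).\label{eq:sub}
\end{align}
For (\ref{eq:del}), a vector of $\Nu(P[U])$ that vanishes on $W$ restricts to
a vector of $\Nu(P[U\setminus W])$. For (\ref{eq:sub}), let
$\nu\in\Nu(P[X\cup Y])$. The columns indexed by $Y$ vanish in the rows indexed
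by $X$, so $\nu_Y\in\Nu(P[Y])$. If $\nu_Y=0$, then also $\nu_X\in\Nu(P[X])$.

The next lemma assembles null vectors of different blocks into the kernel of a
single matrix. It allows any number of edges from earlier blocks to later
ones.

\begin{lem}\label{lm:grow}
Let $(X_1,\ldots,X_r)$ be an ordered partition of $V\setminus W$, and let
$m\ge N+|W|$. If at least $N$ blocks satisfy $\tau(X_i)>m(m+1)$, then
$M_0(P)\ge N$.
\end{lem}

\textit{Proof.}
Put $U_i=X_1\cup\cdots\cup X_i$. The rows indexed by $U_i$ vanish outside the
columns $U_i\cup W$. We fix the rows block by block. Let $A_i$ be the
resulting submatrix with rows $U_i$ and columns $U_i\cup W$, and let $k_i$ be
the dimension of its left kernel. Here $A_0$ has no rows and $k_0=0$. We have
\[
A_i=\begin{bmatrix}A_{i-1}&0\\ E&C\end{bmatrix},\qquad C\in\Q(P[X_i]),
\]
so $k_i\ge k_{i-1}$ for every admissible choice of $E$ and $C$.

Suppose that $k_{i-1}<N$ and $\tau(X_i)>m(m+1)$. The \emph{right} kernel of
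$A_{i-1}$ has dimension $k_{i-1}+|W|\le m$. Let the columns of $K$ be a basis
of it, and fix any admissible $E$. Lemma~\ref{lm:input}, applied to $P[X_i]$
and $B=EK$, gives an admissible $C$ and a vector $\nu\ne0$ with
\[
\nu^TC=0,\qquad \nu^TEK=0.
\]
The second equation places $\nu^TE$ in the row space of $A_{i-1}$, say
$\nu^TE=-y^TA_{i-1}$. Then $(y,\nu)$ is a left null vector of $A_i$ that does
not vanish on $X_i$. Hence $k_i\ge k_{i-1}+1$.

Fill all other blocks, and finally the rows in $W$, with arbitrary admissible
entries. Since $k_r\ge N$, the completed matrix has nullity at least $N$.
\carre

To find the blocks, we adapt the separator argument used to construct directed
tree decompositions~\cite{jrst}.

\begin{lem}\label{lm:split}
Let $T\ge0$ and $\tau(U)>T$. There are a set $W\subseteq U$ with
$|W|\le3h+1$ and an ordered partition $(U',X,U'')$ of $U\setminus W$ such that
\[
T<\tau(X)\le2T+h+1.
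\]
\end{lem}

\textit{Proof.}
Call a set $K$ \emph{large} if $\tau(K)>T+h+1$. It suffices to find $W$ with
$|W|\le 3h+1$ and an ordered partition $(U_1,K_1,\ldots,K_r,U_2)$ of
$U\setminus W$ in which no $K_i$ is large and
$\tau(K_1\cup\cdots\cup K_r)>T$. Indeed, by (\ref{eq:sub}), the shortest union
$X=K_1\cup\cdots\cup K_i$ with $\tau(X)>T$ then satisfies the required bounds.

If no strong component of $G[U]$ is large, take $W=U_1=U_2=\emptyset$ and let
the $K_i$ be these components. Otherwise, choose a large set $K$ with as few
nodes as possible among those that are a strong component of $G[U]-W_0$ for
some $W_0\subseteq U$ with $|W_0|\le2h$. Pick $v\in K$ and put
$Y=W_0\cup\{v\}$. Let $W_1$ be a balanced separator for $Y$ in $G[U]$ with
$|W_1|\le h$, and put $W=Y\cup W_1$.

Let $K_1,\ldots,K_r$ be the strong components of $G[K\setminus W]$ in
topological order. Each $K_i$ is a strong component of $G[U]-W$. It lies in a
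strong component $H$ of $G[U]-W_1$, and $|H\cap Y|\le h$. Thus $K_i$ is
already a strong component after deleting only $W_1\cup(H\cap Y)$, a set of at
most $2h$ nodes. Since $v\notin K_i$, the choice of $K$ shows that $K_i$ is
not large.

Finally, $|K\cap W|\le h+1$, so (\ref{eq:del}) gives $\tau(K\setminus W)>T$.
Let $U_1$ and $U_2$ consist of the nodes outside $W$ that come before and
after $K$, respectively, in a topological order of the strong components of
$G[U]-W_0$.
\carre

\begin{theo}\label{th:sep}
For every pattern and every real $\lambda$,
\[
M_\lambda\le\tau_\lambda\le450\,h^2M_\lambda^3 .
\]
In particular, $\tau_\R\le1350\,h^2M^3$.
\end{theo}

\textit{Proof.}
By (\ref{eq:shift}), it suffices to treat $\lambda=0$. Put $\mu=M_0(P)$. If
$\mu=0$, then $\tau_0=0$, so assume $\mu\ge1$. Let
\[
m=(\mu+1)(3h+2),\qquad T=m(m+1).
\]
Begin with the single unmarked block $V$ and no deleted nodes. As long as an
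unmarked block $U$ has $\tau(U)>T$, apply Lemma~\ref{lm:split} to it. Delete
the set $W$, replace $U$ by $U',X,U''$, and mark $X$. The partition remains
ordered. After $s$ steps, there are $s$ marked blocks, $s+1$ unmarked blocks,
and at most $s(3h+1)$ deleted nodes.

If $s$ reached $\mu+1$, Lemma~\ref{lm:grow} would give $M_0(P)\ge\mu+1$. Hence
the process stops with $s\le\mu$. By (\ref{eq:del}) and (\ref{eq:sub}),
\[
\tau_0\le s(3h+1)+s(2T+h+1)+(s+1)T\le4\mu T+6\mu h.
\]
Since $m\le10\mu h$, we have $T\le110\mu^2h^2$, and the bound follows.
\carre

\begin{cor}\label{cor:real}
If every matrix in $\Q(P)$ has only real eigenvalues, then
$M\le\tau_\Cx\le1350M^3$.
\end{cor}

\textit{Proof.}
We recall the structure of such patterns from~\cite{ej}. A cycle of length at
least three, with weights of modulus one and all other entries small, would
produce a nonreal eigenvalue. Hence every strong component is a tree whose
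edges are present in both directions. At most one component contains more than
half of a given set $Y$, and a centroid of $Y$ in that tree is a balanced
separator. Thus $h=1$. Also $\tau_\Cx=\tau_\R$, so Theorem~\ref{th:sep}
applies.
\carre

\subsection{Networks with Large Walls}

An edge $(u,v)$ is \emph{flexible} in a pattern $P$ if at least one of
$P_{vu}$, $P_{uu}$, and $P_{vv}$ is $\times$ or $?$.

\begin{lem}\label{lm:null}
Suppose that no diagonal label of $P$ is $0$, and let $F$ be the set of
flexible edges. If $G$ contains $k$ cycles that are $F$-linked, then
$M_0(P)\ge k-1$.
\end{lem}

\textit{Proof.}
Give every diagonal entry a nonzero admissible value. Define the \emph{gain}
of an edge $(u,v)$ by $\Gamma_{uv}=-A_{vu}/A_{uu}$, and let the other entries
of $\Gamma$ be zero. Then $\nu^TA=0$ is equivalent to $(I-\Gamma)\nu=0$. The
gain of a walk is the product of the gains of its edges. Let $R$ be the set of
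roots and $X=V\setminus R$. Whenever $I-\Gamma_{XX}$ is invertible, a Schur
complement shows that $A$ has the same nullity as $I-\Pi$, where
\begin{equation}\label{eq:return}
\Pi=\Gamma_{RR}+\Gamma_{RX}(I-\Gamma_{XX})^{-1}\Gamma_{XR}.
\end{equation}
We will make $\Pi$ equal to a matrix $\Delta=\diag(1,\ldots,1,\pm1)$.

Let $s$ be a $k\times k$ matrix of parameters near zero. Give the edges of
$D_a$ gains of modulus one, except that the edge entering $r_a$ has a gain of
modulus $1+s_{aa}$. Let $\sigma_a=\pm1$ be the sign of the gain of $D_a$.
Choose a diagonal matrix $J$, with diagonal entries $\pm1$ and determinant
one, such that $\Delta=J\,\diag(\sigma_a)$ has the form above.

Write $E_{ab}(t)=I+te_ae_b^T$, and call this matrix a \emph{letter} if
$|a-b|=1$ and $t\ne0$. For $|a-b|=1$, the product
$E_{ab}(1)E_{ba}(-1)E_{ab}(1)$ is a signed adjacent transposition. Its inverse
is also a product of three letters, and its square negates coordinates $a$ and
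$b$. Hence $J$ is a product of at most $6(k-1)$ letters.

For $i\ne j$, some product $g$ of at most $k-2$ signed adjacent transpositions
satisfies $ge_ae_b^Tg^{-1}=\pm e_ie_j^T$ with $|a-b|=1$. Therefore
\[
E_{ij}(s_{ij})=g\,E_{ab}(1\pm s_{ij})\,E_{ab}(-1)\,g^{-1}
\]
is a product of at most $6k$ letters. Taking the pairs $(i,j)$ in any fixed
order, we obtain
\begin{equation}\label{eq:word}
\Big(\prod_{i\ne j}E_{ij}(s_{ij})\Big)J=\prod_{p=1}^{\ell}E_{a_pb_p}(t_p),
\qquad \ell\le6k^3 .
\end{equation}
The pairs $(a_p,b_p)$ do not depend on $s$, and each $t_p$ is either $\pm1$ or
of the form $1\pm s_{ij}$.

Take paths $L_1,\ldots,L_\ell$ for this sequence as in
Definition~\ref{df:linked}, and let $H$ be their union with the cycles. For a
node $u\ne r_a$ of $D_a$, let $\gamma_u=\pm1$ be the gain from $r_a$ to $u$
along $D_a$. If $L_p$ runs from $u$ to $v$, give it the gain
$\gamma_ut_p\gamma_v$. Its modulus can be set on any one edge. Its sign can be
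set using the flexible edge, by negating either the entry of that edge or the
diagonal entry at one of its ends. These ends are internal to $L_p$, so no
other path or cycle of $H$ is affected. All entries chosen so far are
admissible and smooth in $s$ near zero.

Give each edge outside $H$ the weight $\delta$ times a fixed admissible value.
The resulting matrix $A(s,\delta)$ lies in $\Q(P)$ for small $s$ and
$\delta>0$.

First let $\delta=0$. A walk in $H-R$ uses the paths $L_p$ in strictly
increasing order of $p$, so $H-R$ is acyclic and $\Gamma_{XX}$ is nilpotent.
By (\ref{eq:return}), $\Pi_{ab}$ is the sum of the gains of the walks of
positive length in $H$ from $r_a$ to $r_b$ with no internal root. Such a walk
is determined by the paths $L_p$ that it uses. The factors $\gamma_u$ cancel,
so its gain is $\sigma_b(1+s_{bb})$ times the product of the corresponding
$t_p$. By (\ref{eq:word}),
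\begin{align*}
\Pi(s,0)&=\Big(\prod_{p}E_{a_pb_p}(t_p)\Big)\diag\big(\sigma_a(1+s_{aa})\big)\\
&=\big(I+s+O(\|s\|^2)\big)\Delta .
\end{align*}

Thus $\Pi$ is smooth near $(0,0)$, takes the value $\Delta$ there, and has an
invertible derivative with respect to $s$. By the implicit function theorem,
for every sufficiently small $\delta>0$ there is a small $s$ with
$\Pi(s,\delta)=\Delta$. The matrix $A(s,\delta)\in\Q(P)$ then has nullity at
least $k-1$.
\carre

We can now remove $h$ from the bound. The next two theorems are the main
results of the paper.

\begin{theo}\label{th:main}
There is an absolute constant $c$ such that every pattern without rigid edges
satisfies
\[
M\le\tau_\R\le c\,M^{1108}.
\]
In particular, this holds for every directed signed network in which each node
has a self-loop, whatever the signs of the self-loops.
\end{theo}

\textit{Proof.}
If $M=0$, then $\tau_\R=0$. Otherwise, put $k=M+2$. The patterns $P^1$ and
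$P^{-1}$ have no diagonal label $0$. A node with a self-loop has the diagonal
label $?$ in at least one of them. Since no edge is rigid, every edge is
flexible in $P^1$ or in $P^{-1}$.

If $G$ contained a wall of order $72k^6+1$, then Lemmas~\ref{lm:wall}
and~\ref{lm:null} would give $\max\{M_1,M_{-1}\}\ge M+1$, which is impossible.
By Proposition~\ref{pr:grid},
\[
h<f(72k^6+1)=O\big(M^{552}\log^{15}(2M)\big).
\]
Theorem~\ref{th:sep} now gives $\tau_\R=O(M^{1107}\log^{30}(2M))$.
\carre

The exponent has not been optimized. The preprint~\cite{luo} enters only
through the growth of $f$. The original grid theorem~\cite{kk} already gives a
bound that depends on $M$ alone.

\subsection{Control of All Eigenvalues}

\begin{theo}\label{th:all}
Suppose that one of the following holds:
\begin{enumerate}
\item all diagonal labels lie in $\{-,\times,?\}$, as in a self-damped
network, or all lie in $\{+,\times,?\}$;
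\item $P$ is a zero-nonzero pattern.
\end{enumerate}
Then the least number of control nodes for strong structural controllability
satisfies
\[
M\le\tau_\Cx\le c\,M^{1108}.
\]
In the first case, the same nodes make (\ref{eq:sys}) controllable on every
time interval of positive length for every continuous $A(t)\in\Q(P)$.
\end{theo}

\textit{Proof.}
In both cases there are no rigid edges. Let $Z$ be a set that controls all
real eigenvalues, as given by Theorem~\ref{th:main}.

In the first case, choose $\theta\in\{-1,1\}$ such that every diagonal label
of $P^\theta$ is $?$. There is no real $x\ne0$ and $A\in\Q(P)$ with
\begin{equation}\label{eq:fort}
x_Z=0,\qquad (x^TA)_i=0\ \text{ whenever } x_i=0 .
\end{equation}
Otherwise, changing the diagonal entries of $A$ on the support of $x$ would
give $x\in\Nu(P^\theta)$, although $Z$ controls $\theta$. Now let $w$ be a
complex left eigenvector with $w_Z=0$. For generic real $\alpha$, the vector
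$x=\mathrm{Re}(e^{\mathrm i\alpha}w)$ has the same support as $w$ and
satisfies (\ref{eq:fort}), a contradiction.

If a time-varying system were uncontrollable on an interval, the adjoint
equation $\dot w^T=-w^TA(t)$ would have a nonzero real solution with
$w_Z\equiv0$. Choose an interior time $t$ at which the support of $w$ has the
largest size. The support is constant near $t$, so $w(t)$ and $A(t)$ satisfy
(\ref{eq:fort}), again a contradiction.

In the second case, the reduction to real eigenvalues is
known~\cite{trefois,jia}; we recall it. Let $w^T(A-\lambda I)=0$ with
$\lambda\ne0$ and $w_Z=0$, and let $S$ be the support of $w$. Restrict a
column of $P^1$ to the rows in $S$. If exactly one of its labels differs from
$0$, that label must be $?$, since otherwise the corresponding equation has
exactly one nonzero term. Moreover, at most one label in the column has a
prescribed sign. Hence admissible entries in these rows can always be chosen
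to sum to zero. The indicator vector of $S$ therefore lies in $\Nu(P^1)$ and
vanishes on $Z$, so $S=\emptyset$.
\carre

The method also gives a result on minimum rank. A \emph{triangle} is a square
subpattern that becomes triangular, with every diagonal label equal to
$\times$, after permuting its rows and columns.

\begin{cor}\label{cor:tri}
There is an absolute constant $c'$ such that every $n\times n$ zero-nonzero
pattern of real minimum rank $n-k$ contains a triangle of order at least
$n-c'k^{1108}$.
\end{cor}

\textit{Proof.}
A nonzero minor of order $n-k$ supplies $n-k$ labels other than $0$ in
distinct rows and columns. Permuting the columns changes neither $M_0$ nor
$\tau_0$, so we may assume that these labels form the diagonal of a principal
subpattern $P'$. Restoring $k$ rows and $k$ columns raises the rank by at most
$2k$. Hence $M_0(P')\le2k$.

All edges of $P'$ are flexible. Lemmas~\ref{lm:wall} and~\ref{lm:null} exclude
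a wall of order $72(2k+2)^6+1$ from its graph. Proposition~\ref{pr:grid},
Theorem~\ref{th:sep}, and (\ref{eq:del}) then give $\tau_0(P)\le c'k^{1108}$.

Let $Z$ be a smallest set that controls zero. We conclude by the standard
elimination argument~\cite{hs}. For every nonempty set $S$ of rows outside
$Z$, some column has one label $\times$ and otherwise only labels $0$ in $S$.
If not, the indicator vector of $S$ would lie in $\Nu(P)$. Starting with
$S=V\setminus Z$, remove the row of this label and repeat. This produces a
triangle of order $n-|Z|$.
\carre

We end with three examples. The first shows that the control sets in our
theorems cannot in general be certified by signed zero forcing.

\begin{ex}\label{ex:fano}
Take nodes $(p,t)$ with $p\in\mathbb Z_7$ and $0\le t\le r$, each with the
diagonal label $?$. For $t<r$, add positive edges from $(p,t)$ to $(p+d,t+1)$
for $d\in\{0,1,3\}$. Consecutive layers are joined by the incidence pattern of
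the Fano plane. The permanent of its incidence matrix and the modulus of its
determinant both equal $24$, so every positive weighting is nonsingular. A
left eigenvector that vanishes on one layer therefore vanishes on the next.
Thus $M\le\tau_\Cx\le7$.

In the game of~\cite{mousavi}, only black nodes can force or propagate marks
here. Suppose that a layer $t\ge1$ has no initially black node. A black node
in the preceding layer has three white out-neighbors, and it cannot act until
two of them are marked. The free marking rule supplies at most one mark in the
layer, so the layer stays white. All three signed zero forcing numbers are
therefore at least $r=n/7-1$.
\end{ex}

The second example shows that some hypothesis is needed for nonreal
eigenvalues, even if their multiplicities are counted too.

\begin{ex}\label{ex:cycles}
Take disjoint cycles of lengths $2,4,\ldots,2^r$ without self-loops, each with
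one negative edge and all other edges positive. The eigenvalues of the $j$th
cycle are simple and satisfy $\lambda^{2^j}<0$. No two cycles share an
eigenvalue, so all eigenvalues are simple for all weights. Nevertheless, each
cycle needs a control node, and $\tau_\Cx=r$.
\end{ex}

The third shows where the proof of Theorem~\ref{th:main} stops when rigid
edges are present.

\begin{ex}\label{ex:cyl}
Take nodes $(i,t)$ with $1\le i\le k$ and $t\in\mathbb Z_{2k^2}$, without
self-loops. Add positive edges from $(i,t)$ to $(i,t+1)$ and, when this node
exists, to $(i+(-1)^t,t+1)$. The transfer matrices between layers are
invertible and alternately upper and lower bidiagonal. Their product is
oscillatory, so its eigenvalues are positive and simple~\cite{gk}. Hence
$M=1$.

Deleting fewer than $k/2$ nodes leaves intact more than half of the $k$ cycles
with fixed $i$. It also leaves intact $2k$ consecutive layers, which join
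these cycles into one strong component. Taking $Y$ to be a layer gives
$h\ge k/2$. Thus $h$ is not bounded in terms of $M$ for general sign patterns.
\end{ex}

\section{Conclusion}

We have shown that the least number of control nodes for strong structural
controllability is polynomially bounded by the largest multiplicity of a real
eigenvalue in three classes of directed networks with independent weights:
self-damped signed networks, patterns with only real eigenvalues, and
zero-nonzero patterns. For the control of real eigenvalues, such a bound holds
for every pattern without rigid edges.

Two cases remain unsettled. We do not know whether $\tau_\R$ is bounded by a
function of $M$ when rigid edges are allowed and $h$ is unbounded, as in
Example~\ref{ex:cyl}. We also have no general bound for nonreal eigenvalues
when both positive and negative self-loops are prescribed. The best exponents
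in Theorems~\ref{th:sep} and~\ref{th:main} are open as well.

\end{document}
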